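# Optimal Error Bounds for Penalized and Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is gained from linear constraints in a sparse generalized linear model. For an $s$-sparse vector in $\mathbb R^p$ and $m\le s$ equality constraints, James, Paulson and Rusmevichientong bounded the squared error of penalized and constrained regression (PAC) by a multiple of $\max\{s-m,m\}\log(p)/n$. This has the order of the unconstrained bound. We obtain the rate $k\log(e+(p-m)/k)/n$, where $k\in[s-m,s]$ is the sum, over the support, of the diagonal entries of the projection onto the null space of the constraints. A weighted PAC estimator attains this rate, and the original estimator attains it for most sign patterns. The gain can be arbitrarily large. Whenever $m\le s$ and $k\ge1$, we prove a matching local minimax lower bound for every constraint matrix and around every parameter. We also treat inequality constraints and, under an additional condition, find the exact constant in the Gaussian linear model.

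**Keywords:** PAC; Linear constraints; Leverage scores; Minimax rates; Generalized linear models

## 1. Introduction

Suppose that $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, are i.i.d., and that $Y_i$ given $X_i=x$ has density

$$\exp\left(\frac{y\,x^T\beta^*-\psi(x^T\beta^*)}{\phi}+c(y,\phi)\right),$$

with known dispersion $\phi$. When $\beta^*$ has $s$ non-zero entries and is otherwise unrestricted, the optimal squared error is of order $s\log(ep/s)/n$ (Raskutti *et al.*, 2011; Abramovich and Grinshtein, 2016; Bellec *et al.*, 2018). For Gaussian linear regression the leading constant is also known (Su and Candès, 2016).

Our subject is the case in which $\beta^*$ belongs to a known polyhedron $K$. Consider

$$\hat\beta\in\arg\min_{\beta\in K}\ \mathcal L(\beta)+\lambda\sum_{j=1}^pw_j|\beta_j|,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n\{\psi(X_i^T\beta)-Y_iX_i^T\beta\}.\tag{1}$$

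With $w_j\equiv1$ this is the PAC estimator of James, Paulson and Rusmevichientong (2013), henceforth JPR. For $K=\{\beta:C\beta=b\}$ with $\operatorname{rank}C=m\le s$, their Theorems 1 and 2 lead to

$$\|\hat\beta-\beta^*\|_2^2\lesssim\max\{s-m,m\}\frac{\log p}{n}.\tag{2}$$

Since $\max\{s-m,m\}\ge s/2$, the constraints change (2) by at most a constant factor. Later bounds for compositional data also scale with $s$ (Lu *et al.*, 2019). General theories express the error through a Gaussian width that remains to be evaluated (Li *et al.*, 2015; Lecué and Mendelson, 2018). The recent results of Neykov (2026) concern sets invariant under sign changes and permutations.

Let $P$ be the orthogonal projection onto $\ker C$, and put

$$h_j=P_{jj},\qquad d=p-m=\sum_jh_j,\qquad k(\beta)=\sum_{j:\beta_j\ne0}h_j,\qquad R(x)=x\log(e+d/x).$$

The leverage $h_j$ measures how much of coordinate $j$ the constraints leave free. We call $k=k(\beta^*)$ the *free sparsity*. Our results fall into three groups; in this summary we take $k\ge1$.

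**A Faster Rate:** With $w_j=\sqrt{h_j}$, the quantity $R(k)$ replaces $\max\{s-m,m\}\log p$ in both the error bound and the sample size requirement. With $w_j\equiv1$ the same holds for most sign patterns. For other sign patterns, no choice of $\lambda$ need suffice.

**Optimality for Every Constraint Matrix:** If $m\le s$, no estimator improves on $R(k)/n$ over the feasible vectors near $\beta^*$ whose free sparsity is $O(k)$. No condition is placed on $C$.

**Inequality Constraints:** JPR left the inequality case open. We cover every closed convex $K$ with one additional term, which adapts to active and nearly active constraints.

The closest precedents come from signal processing. Genzel *et al.* (2021) bound the sample complexity of analysis basis pursuit through a Gram matrix. For equality constraints, our $\gamma^2$ below is their generalized sparsity. Evaluated at our weights, their Proposition 2.7 yields $O(R(k))$ measurements for noiseless recovery. They study linear measurements with bounded noise and leave the optimality of their bound open. Hütter and Rigollet (2016) use the largest column norm of a pseudoinverse in total variation denoising. Fan and Guan (2018) prove that an $\ell_0$ penalty weighted by effective resistances, which are leverage scores, is minimax for denoising on graphs. Measuring sparsity by a sum of squared weights appears in Rauhut and Ward (2016). Further techniques are credited where they are used.

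Section 2 gives three examples. Sections 3 and 4 state the upper and lower bounds, and Section 5 describes what remains open. The proofs are in the appendices.

## 2. Motivating Examples

### 2.1 Tied Coefficients

Impose $\beta_1=\dots=\beta_{m+1}$. Suppose that the common value is non-zero, as are $s_0$ other coefficients. Then $h_j=1/(m+1)$ inside the block and $h_j=1$ outside it, so $k=s_0+1=s-m$. Bound (2) is at least $m\log(p)/n$, whereas $R(k)/n$ does not grow with $m$. This example could be handled by reparametrization, but $k$ is continuous in $C$ at fixed rank and support, so the gain persists without exact ties.

### 2.2 Generalized Lasso

A penalty $\|\Psi\theta\|_1$, with $\Psi\in\mathbb R^{p\times d}$ of rank $d$, leads to (1) with $\beta=\Psi\theta$ and $K=\operatorname{range}\Psi$. The $h_j$ are the leverage scores of the rows of $\Psi$. If $\Psi^T\Psi=I$ and the rows have equal length, then $k=sd/p$ and

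$$R(k)=(d/p)\,s\log(e+p/s).$$

The usual rate is thus divided by the redundancy $p/d$.

### 2.3 A Monotone Block

Replace the ties in Section 2.1 by $\beta_1\le\dots\le\beta_{m+1}$, and keep the same weights. If the block takes $q$ distinct values, the tangent cone of the monotone cone has squared Gaussian width at most $q\log(e(m+1)/q)$ (Bellec, 2018). Theorem 2 then gives a squared error of order

$$\{R(s_0+1)+q\log(e(m+1)/q)\}/n,$$

with no knowledge of $q$.

## 3. Statistical Properties: Upper Bounds

In this section $C$ is any matrix with $p$ columns and rank $m<p$. For $K=\{\beta:C_1\beta=b_1,\ C_2\beta\le b_2\}$, the natural choice stacks $C_1$ with some or all rows of $C_2$. Write

$$Q=I-P,\quad W=\operatorname{diag}(w),\quad S=\operatorname{supp}\beta^*,\quad s=|S|,\quad v=\sum_jh_j(1-h_j).$$

Let $z$ be the sign vector of $\beta^*$, equal to zero off $S$, and let $\hat\Delta=\hat\beta-\beta^*$. The letter $g$ denotes a standard normal vector, and $\omega(T)=\mathsf E\sup_{u\in T}g^Tu$.

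**Assumption 1 (Constraints and Weights).** *The set $K$ is closed and convex, $\beta^*\in K$, and $w_j\ge\sqrt{h_j}$ for all $j$.*

**Assumption 2 (Covariates).** *There are positive $\kappa_\ell,\kappa_u,B$ such that $\mathsf E(X_i^T\beta^*)^2\le B^2$ and, for all $u\in U=\operatorname{span}(K-K)$,*

$$\mathsf E(X_i^Tu)^2\ge\kappa_\ell\|u\|_2^2,\qquad \mathsf E\exp(X_i^Tu)\le\exp(\kappa_u\|u\|_2^2/2).$$

**Assumption 3 (Link).** *We have $0<\psi''\le M_\psi$ on $\mathbb R$. We set $\sigma^2=\phi M_\psi$.*

We need neither $m\le s$ nor an invertible block of $C$. The covariance may be singular outside $U$, as happens in Section 2.2. The bound $B$ is unnecessary when $\inf\psi''>0$. It is not stated by JPR, but some such bound is needed in general: in logistic regression with Gaussian covariates, the laws at $a\beta$ and $2a\beta$ merge as $a\to\infty$.

The first lemma, proved in Appendix A, relates $k$ to more familiar quantities.

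**Lemma 1 (Free Sparsity).**

*(a) We have $s-m\le k\le\min\{s,d\}$. If $m\le s$, then $v\le2k$.*

*(b) Suppose that $C$ has $m$ rows and $C_{\mathcal A}$ is invertible for some $\mathcal A\subseteq S$. If $\nu_i$ are the singular values of $C_{\mathcal A}^{-1}C_{\bar{\mathcal A}}$, then*

$$k\le s-m+\sum_i\frac{\nu_i^2}{1+\nu_i^2}.$$

*(c) We have $\|Pz\|_2^2\le s$. All but a fraction $e^{-t}$ of the sign vectors on $S$ satisfy $\|Pz\|_2^2\le2k+4t$.*

JPR mention, without proof, a bound that scales with $\sqrt{s-m}+\sqrt m\max_i\nu_i$. By (b), $\sqrt k$ never exceeds this quantity.

For $\beta\in K$, let $T(\beta)$ be the set of vectors of length at most one in the tangent cone of $K$ at $\beta$. Define

$$\gamma=\sup_{u\in T(\beta^*)}(-z^TWu),\qquad \delta_n=\inf_{\beta\in K}\left\{\omega(QT(\beta))^2+n\|\beta-\beta^*\|_2^2\right\}.$$

Always $\gamma^2\le\sum_{j\in S}w_j^2$, and this sum equals $k$ when $w_j=\sqrt{h_j}$. If $K=\{C\beta=b\}$, then $\gamma=\|PWz\|_2$ and $\delta_n=0$. Finally, put

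$$\xi=-\nabla\mathcal L(\beta^*),\qquad \mathcal E(\Delta)=\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)+\xi^T\Delta\ge0.$$

We begin with a statement for fixed data, proved in Appendix B.

**Theorem 1 (Deterministic Bounds).** *Under Assumption 1, let $\lambda,\rho,r,\kappa>0$ satisfy $r\ge4\gamma$ and $\lambda r\le\kappa\rho$. Define*

$$\mathbb D=\{u:\ \|u\|_2\le1,\ \ \beta^*+\rho u\in K,\ \ \|(Wu)_{S^c}\|_1\le r\}.$$

*Suppose that $\sup_{u\in\mathbb D}\xi^Tu\le\lambda r/2$, and that $\mathcal E(\rho u)\ge\kappa\rho^2$ for every unit vector $u\in\mathbb D$. Then (1) has a solution, and every solution satisfies*

$$\|\hat\Delta\|_2\le\rho,\qquad\|(W\hat\Delta)_{S^c}\|_1\le r\rho.$$

The score $\xi$ is controlled here only along feasible directions. Controlling it in the supremum norm would discard the information in $C$. The next two results are proved in Appendix C.

**Theorem 2 (High Probability Bounds).** *Under Assumptions 1–3, there are constants $c_0,c_1,c_2$, depending only on $\kappa_\ell,\kappa_u,B,\phi,\psi$, with the following property. Let $\tau>0$, $t\ge1$, $\lambda=c_1\tau/\sqrt n$ and*

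$$D=k+\tau^2\gamma^2+de^{-\tau^2/2}+\delta_n+t.$$

*If $n\ge c_0D$, then with probability at least $1-2e^{-t}$ problem (1) has a solution, and every solution satisfies*

$$\|\hat\Delta\|_2\le c_2\sqrt{\frac Dn},\qquad\|(W\hat\Delta)_{S^c}\|_1\le\frac{c_2D}{\tau\sqrt n}.$$

**Corollary 1 (Equality Constraints).** *Let $K=\{C\beta=b\}$, and suppose that either*

*(i) $w_j=\sqrt{h_j}$ and $\bar k\ge\max\{k,1\}$, or*

*(ii) $w_j\equiv1$ and $\bar k\ge\max\{k,\|Pz\|_2^2,1\}$.*

*Take $\tau^2=2\log(e+d/\bar k)$ in Theorem 2. There is a constant $c$, with the same dependence, such that if $n\ge cR(\bar k)$ then, with probability at least $1-2e^{-R(\bar k)}$,*

$$\|\hat\Delta\|_2\le c\sqrt{\frac{R(\bar k)}n},\qquad\|\hat\Delta\|_1\le c\sqrt{\frac{(\bar k+m)R(\bar k)}n}.$$

The value $\bar k=s$ is admissible in both cases. For $m\le s$, neither bound is therefore of larger order than its counterpart in JPR, and in Section 2.1 both can be smaller by an unbounded factor. By Lemma 1(c), case (ii) permits $\bar k=O(k+1)$ for most sign patterns. A failure probability of $O(1/n)$ is obtained by adding $\log n$ to $t$, a price that arises even for a single Gaussian coefficient.

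**Inequality Constraints:** With $w_j=\sqrt{h_j}$ and the same tuning, Theorem 2 gives

$$\|\hat\Delta\|_2^2\lesssim\{R(\bar k)+\delta_n\}/n.$$

If $C$ contains the rows of $C_1$, then $QT(\beta)\subseteq\ker C_1\cap(\ker C)^\perp$. Hence

$$\delta_n\le m_2:=m-\operatorname{rank}C_1.$$

Each inequality placed in $C$ thus costs at most $O(1/n)$, with no logarithm. The total cost is smaller when $\beta^*$ is close to a point with a narrow tangent cone.

**Unknown Sparsity:** Lepski's (1990) method removes the need to know $\bar k$ in the $\ell_2$ bound of Corollary 1. Fit each $\bar k=2^i$, $0\le i\le I$, that meets the sample size condition, and draw the corresponding error ball around each fit. Take the least $i$ for which balls $i,\dots,I$ intersect, and report a common point. Let $i^*\le I$ be the least admissible index. Since $R'\ge1$, a union bound shows that all balls from $i^*$ onward contain $\beta^*$ with probability at least $1-4e^{-R(2^{i^*})}$. The error is then at most twice the radius of ball $i^*$.

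## 4. Statistical Properties: Lower Bounds

Now let $K=\{C_1\beta=b_1,\ C_2\beta\le b_2\}$, where either group may be absent, and let $C$ contain all the rows. Infima over $\tilde\beta$ range over all estimators. The next theorem is proved in Appendix D.

**Theorem 3 (Local Minimax Bound for Every $C$).** *Under Assumptions 2 and 3, fix $\beta^*\in K$ and $\bar k$ with $\max\{k,v/2,1\}\le\bar k\le d$. Let*

$$\Theta(x)=\{\beta\in K:\ k(\beta)\le132\bar k,\ \ \|\beta-\beta^*\|_2^2\le c_3x/n\}.$$

*Then, for $x=R(\bar k)$,*

$$\inf_{\tilde\beta}\sup_{\beta\in\Theta(x)}\Pr\nolimits_\beta\left\{\|\tilde\beta-\beta\|_2^2\ge c_4x/n\right\}\ge2^{-12}.\tag{3}$$

*If $m\le s$, $m_2\ge1$, and $C_2\beta\le b_2$ throughout the ball $\|\beta-\beta^*\|_2^2\le c_3m_2/n$, then (3) also holds for $x=m_2$. Here $c_3,c_4$ are absolute multiples of $\phi/(M_\psi\kappa_u)$.*

By Lemma 1(a), we may take $\bar k=\max\{k,1\}$ whenever $m\le s$. Corollary 1(i) therefore has the optimal $\ell_2$ rate around every parameter covered by JPR. The second assertion shows that the term $m_2$ is necessary when the inequalities are slack.

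There is also a global form. If $1452(v+1)\le x\le d$, Lemma 4 below shows that every consistent system $C\beta=b$ has a solution with free sparsity at most $x/132$. Apply Theorem 3 at that solution with $\bar k=x/132$. In the linear model with $n\ge cR(x)$, it follows that $R(x)/n$ is the minimax rate on $\{C\beta=b,\ k(\beta)\le x\}$.

A condition involving $v$ cannot be avoided. Let $m$ be odd, and let the rows of $C$ be the $m$ real Fourier vectors of lowest frequency. Then $h_j=d/p$ and $v=md/p$, so $k(\beta)\le v/2$ means that $\beta$ is $(m/2)$-sparse. Any $m$ columns are independent, and so $b$ determines such a vector without any data.

The weights cannot be dispensed with either, as we show in Appendix E.

**Proposition 1 (Unit Weights Can Fail).** *Consider the linear model with $X_i\sim N(0,I)$ and independent $N(0,1)$ errors. Let $p=2s\le n$ and $K=\{\beta_1=\dots=\beta_s\}$, and let $\beta_j^*=s^{-1/2}\mathbf 1\{j\le s\}$. With probability tending to one as $s\to\infty$, every solution of (1) with $w_j\equiv1$, for every $\lambda\ge0$, has $\|\hat\Delta\|_2^2\ge s/(400n)$.*

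In this example $k=1$, so the weighted estimator has squared error $O(\log(s)/n)$.

**The Exact Constant for the Constrained Lasso:** When $v$ is small relative to the free sparsity, the upper and lower bounds agree to first order. Appendix F contains the proof.

**Theorem 4 (Sharp Constant).** *Consider the linear model with $X_i\sim N(0,I)$ and independent $N(0,\sigma^2)$ errors, and any sequence of consistent systems $C\beta=b$. Suppose that $\bar k\to\infty$, $\bar k/d\to0$ and $\bar k\log(d/\bar k)/n\to0$. Fix $\epsilon\in(0,1)$, and let*

$$\Theta=\{\beta:C\beta=b,\ k(\beta)\le\bar k\},\qquad r_n^2=2\sigma^2\bar k\log(d/\bar k)/n.$$

*(a) With $K=\{C\beta=b\}$, $w_j=\sqrt{h_j}$ and $\lambda=(1+\epsilon)r_n/\sqrt{\bar k}$,*

$$\sup_{\beta\in\Theta}\Pr\nolimits_\beta\{\|\hat\beta-\beta\|_2>(1+2\epsilon)r_n\}\to0.$$

*(b) If $v=o(\bar k)$, then*

$$\liminf\ \inf_{\tilde\beta}\sup_{\beta\in\Theta}\Pr\nolimits_\beta\{\|\tilde\beta-\beta\|_2>(1-\epsilon)r_n\}>0.$$

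## 5. Conclusion

Equality constraints turn a problem of sparsity $s$ and dimension $p$ into one of sparsity $k$ and dimension $p-m$. A fixed reweighting of the PAC penalty attains the resulting rate, which is locally minimax for every constraint matrix when $m\le s$.

Two questions remain. When $v$ is much larger than $k$, which requires $m>s$, the upper bound still holds but need not be sharp. For inequalities, we have shown that $\delta_n$ is necessary when the constraints are slack, but we do not claim that it is optimal at each boundary point.

## A. Proof of Lemma 1

We have $0\le h_j\le1$ and $\sum_j(1-h_j)=m$, so

$$k=s-m+\sum_{j\notin S}(1-h_j).\tag{4}$$

This gives the lower bound in (a), and the upper bounds are immediate. If $m\le s$, the sum in (4) is at most $k$. Hence $v\le\sum_{j\in S}h_j+\sum_{j\notin S}(1-h_j)\le2k$.

For (b), we may take $C=[I\ \ M]$ with $M=C_{\mathcal A}^{-1}C_{\bar{\mathcal A}}$. The sum in (4) is at most

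$$\operatorname{tr}Q_{\bar{\mathcal A}\bar{\mathcal A}}=\operatorname{tr}\{M^T(I+MM^T)^{-1}M\}=\sum_i\nu_i^2/(1+\nu_i^2).$$

The first claim of (c) is clear. For uniformly random signs on $S$,

$$\mathsf Ee^{\|Pz\|_2^2/4}=\mathsf Ee^{g^TPz/\sqrt2}\le\mathsf Ee^{\|(Pg)_S\|_2^2/4}=\det(I-P_{SS}/2)^{-1/2}\le e^{k/2},$$

because $-\log(1-x/2)\le x$ on $[0,1]$. Markov's inequality completes the proof. □

## B. Proof of Theorem 1

We use the convexity argument of Negahban *et al.* (2012), localized as in Lecué and Mendelson (2018). Let $\mathcal F(\Delta)$ be the objective at $\beta^*+\Delta$ minus its value at $\beta^*$. Take $u$ with $\|u\|_2\le1$ and $\beta^*+\rho u\in K$, and put $y=\|(Wu)_{S^c}\|_1$. On $S$ we have $|\beta_j^*+\rho u_j|-|\beta_j^*|\ge\rho z_ju_j$. Therefore

$$\mathcal F(\rho u)/\rho\ge\mathcal E(\rho u)/\rho-\xi^Tu+\lambda(y-\gamma).$$

If $y>r$, then $(r/y)u\in\mathbb D$ and so $\xi^Tu\le\lambda y/2$. The right side is then at least $\lambda(y/2-r/4)>0$. If $y\le r$ and $\|u\|_2=1$, it is at least $\kappa\rho-3\lambda r/4>0$.

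Thus $\mathcal F>0$ at every feasible $\Delta$ of length $\rho$. By convexity and $\mathcal F(0)=0$, the same holds at greater lengths. Minimizers exist by compactness, and they satisfy $\|\hat\Delta\|_2<\rho$. The first case, applied to $u=\hat\Delta/\rho$, gives the second bound. □

## C. Proofs of Theorem 2 and Corollary 1

The first lemma applies the usual soft-thresholding estimate (see Chandrasekaran *et al.*, 2012) after projection.

**Lemma 2 (Projected Noise).** *For $\tau>0$ there is a random variable $Z\ge0$ with $\mathsf EZ^2\le k+de^{-\tau^2/2}$ such that, for all $u\in\mathbb R^p$,*

$$g^TPu\le Z\|u\|_2+\tau\|(Wu)_{S^c}\|_1.$$

*Proof.* Set

$$Z^2=\sum_{j\in S}(Pg)_j^2+\sum_{j\notin S}\big(|(Pg)_j|-\tau\sqrt{h_j}\big)_+^2.$$

The inequality follows from Cauchy–Schwarz and $w_j\ge\sqrt{h_j}$. For the expectation, note that $(Pg)_j\sim N(0,h_j)$ and

$$\mathsf E(|g_1|-\tau)_+^2=\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+\tau)^2/2}dx\le e^{-\tau^2/2}.\qquad\square$$

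For a bounded set $T$ containing $0$, write $\Gamma_T(x)=\sup_{u\in T}x^Tu$ and $|T|_2=\sup_{u\in T}\|u\|_2$. In the next lemma and the proof of Theorem 2, $\lesssim$ hides absolute constants only.

**Lemma 3 (Talagrand's Comparison).** *If $\mathsf Ee^{u^TV}\le e^{\|u\|_2^2/2}$ for all $u$, then for $q\ge1$*

$$\|\Gamma_T(V)\|_{L^q}\lesssim\omega(T)+\sqrt q\,|T|_2\lesssim\|\Gamma_T(g)\|_{L^q}.$$

*Proof.* Talagrand's theorem (Vershynin, 2018, Section 8.6) states that $\Gamma_T(V)\lesssim\omega(T)+x|T|_2$ with probability at least $1-2e^{-x^2}$. Integrating this tail gives the first inequality. The second holds because $\|\Gamma_T(g)\|_{L^q}\ge\omega(T)$ and $\Gamma_T(g)\ge(g^Tu)_+$ for each $u\in T$. □

*Proof of Theorem 2.* We choose $c_1$ and $\kappa$ below, independently of $\rho$. Set

$$r=4\sqrt D/\tau,\qquad\rho=\max\{1,4c_1/\kappa\}\sqrt{D/n}.$$

Then $r\ge4\gamma$ and $\lambda r\le\kappa\rho$. For $c_0$ large, we also have $\rho\le1$ and $t\le n$. It remains to check the two random conditions of Theorem 1.

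*Step 1: width.* Choose $\beta^\circ\in K$ with $\omega(QT(\beta^\circ))^2+n\|\beta^\circ-\beta^*\|_2^2\le\delta_n+1\le D$. Then $\|\beta^\circ-\beta^*\|_2\le\rho$, and so

$$\mathbb D\subseteq2T(\beta^\circ)+(\beta^\circ-\beta^*)/\rho.$$

Width is invariant under translation, so $\omega(Q\mathbb D)\le2\sqrt D$. Together with Lemma 2, this gives

$$\omega(\mathbb D)\le\sqrt D+\tau r+2\sqrt D=7\sqrt D.$$

*Step 2: score.* Let $X$ be the design matrix and $\varepsilon_i=Y_i-\psi'(X_i^T\beta^*)$, so that $n\xi=X^T\varepsilon$. Given $X$, the $\varepsilon_i$ are independent. The exponential family form and Assumption 3 give $\mathsf E(e^{a\varepsilon_i}\mid X)\le e^{\sigma^2a^2/2}$.

Apply Lemma 3 conditionally on $X$, with $T=X\mathbb D$. This replaces $\varepsilon$ by $\sigma g'$, where $g'\sim N(0,I_n)$ is independent of $X$. Given $g'$, the projection of $X^Tg'/(\sqrt{\kappa_u}\|g'\|_2)$ onto $U\supseteq\mathbb D$ satisfies the hypothesis of Lemma 3. A second application gives

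$$\|\Gamma_{\mathbb D}(n\xi)\|_{L^t}\lesssim\sigma\|\Gamma_{\mathbb D}(X^Tg')\|_{L^t}\lesssim\sigma\sqrt{\kappa_u}\,\big\|\|g'\|_2\big\|_{L^t}\big(\omega(\mathbb D)+\sqrt t\big)\lesssim\sigma\sqrt{\kappa_unD}.$$

Let $c_1$ be a large absolute multiple of $\sigma\sqrt{\kappa_u}$. By Markov's inequality, $\Gamma_{\mathbb D}(\xi)\le2c_1\sqrt{D/n}=\lambda r/2$ with probability at least $1-e^{-t}$.

*Step 3: curvature.* We use the small-ball method (Mendelson, 2015). Let $f(x)=\min\{x^2,1\}$. For a unit vector $u\in U$ we have $\mathsf E(X_i^Tu)^4\le16\kappa_u^2$, so the Paley–Zygmund inequality gives

$$\mathsf Ef(X_i^Tu)\ge q_0:=\min\{\kappa_\ell/2,1\}\,\kappa_\ell^2/(64\kappa_u^2).$$

Put $B_0=B\sqrt{2/q_0}$ and $I_i=\mathbf 1\{|X_i^T\beta^*|\le B_0\}$. By Chebyshev's inequality, $\mathsf EI_if(X_i^Tu)\ge q_0/2$.

The function $f$ is 2-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991), followed by Lemma 3, yield

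$$\mathsf E\sup_{u\in\mathbb D}\Big\{\mathsf EI_1f(X_1^Tu)-\frac1n\sum_iI_if(X_i^Tu)\Big\}\lesssim\sqrt{\kappa_uD/n}.$$

By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{t/(2n)}$ with probability at most $e^{-t}$. Outside this event, and for $c_0$ large, $n^{-1}\sum_iI_if(X_i^Tu)\ge q_0/4$ for all unit $u\in\mathbb D$.

Let $\underline\psi=\min_{|x|\le B_0+1}\psi''(x)$. For $|\eta|\le B_0$, Taylor's theorem and convexity give

$$\psi(\eta+x)-\psi(\eta)-\psi'(\eta)x\ge\underline\psi f(x)/2.$$

Since $f(\rho x)\ge\rho^2f(x)$ for $\rho\le1$, we obtain $\mathcal E(\rho u)\ge\kappa\rho^2$ with $\kappa=\underline\psi q_0/8$. If $\inf\psi''>0$, we may instead take $I_i\equiv1$ and $\underline\psi=\inf\psi''$.

Theorem 1 now gives the result, with $c_2=4\max\{1,4c_1/\kappa\}$. □

*Proof of Corollary 1.* In both cases $\gamma^2\le\bar k$, $\delta_n=0$ and $de^{-\tau^2/2}\le\bar k$. With $t=R(\bar k)$ we have $D\le5R(\bar k)$. Theorem 2 gives the $\ell_2$ bound, and also

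$$\|(W\hat\Delta)_{S^c}\|_1\le4c_2\sqrt{\bar kR(\bar k)/n}.$$

In case (ii), add $\|\hat\Delta_S\|_1\le\sqrt s\,\|\hat\Delta\|_2$ and use $s\le k+m$. In case (i), $\|(W\hat\Delta)_S\|_1\le\sqrt k\,\|\hat\Delta\|_2$. At most $2m$ indices have $h_j<1/2$, so

$$\|\hat\Delta\|_1\le\sqrt2\,\|W\hat\Delta\|_1+\sqrt{2m}\,\|\hat\Delta\|_2.\qquad\square$$

## D. Proof of Theorem 3

We embed an unconstrained sparse problem in $\ker C$. A fixed set $F$ of coordinates absorbs the constraints. It may be large, but its total leverage is only $O(v+1)$. The construction adapts the greedy column removal of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). Protecting the columns with small $h_j$ from removal makes the cost depend on $v$ instead of $m$.

**Lemma 4 (Sparse Directions in the Null Space).** *Let $0<\epsilon\le1$ and $d\ge44(v+1)/\epsilon$. There are disjoint sets $F,J$ with*

$$\operatorname{rank}C_F=m,\qquad\sum_{j\in F}h_j\le10v/\epsilon+1,\qquad d/4\le|J|\le d,$$

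*and vectors $a_j\in\ker C$, $j\in J$, such that $a_j-e_j$ is supported in $F$ and $\|a_j\|_2^2\le1+\epsilon$.*

*Proof.* The case $m=0$ is trivial. Otherwise we may assume $CC^T=I_m$, so that the columns $y_j$ of $C$ satisfy $\|y_j\|_2^2=1-h_j$. Let $H=\{j:h_j<1/2\}$, let $L$ be its complement, and put

$$v_H=\sum_{j\in H}h_j,\qquad v_L=\sum_{j\in L}(1-h_j),\qquad M=\sum_{j\in L}y_jy_j^T.$$

Then $v_H+v_L\le2v$ and $|L|\ge d-v_H\ge d-2v$. Set $f=\lceil v_L(1+4/\epsilon)\rceil\le5v_L/\epsilon+1$. The hypothesis on $d$ gives

$$|L|/2-f\ge d/2-11(v+1)/\epsilon\ge d/4.\tag{5}$$

For $E\subseteq L$, let $G_E=\sum_{j\in H\cup E}y_jy_j^T\preceq I$. When $G_E$ is invertible, let $\Phi(E)=\operatorname{tr}(G_E^{-1}M)$. In particular, $G_L=I$ and $\Phi(L)=v_L$.

Suppose that $G=G_E$ is invertible and $|E|>f$. For $i\in E$, define

$$\alpha_i=y_i^TG^{-1}MG^{-1}y_i\ge0,\qquad\theta_i=1-y_i^TG^{-1}y_i\ge0.$$

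Since $\sum_{i\in E}y_iy_i^T\preceq G$, we have $\sum_i\alpha_i\le\Phi(E)$. Since $G^{-1}\succeq I$,

$$\sum_{i\in E}y_i^TG^{-1}y_i=m-\sum_{j\in H}y_j^TG^{-1}y_j\le m-\sum_{j\in H}(1-h_j)=v_L.$$

Thus $\sum_i\theta_i\ge|E|-v_L>0$, and some $i$ has $\theta_i>0$ and $\alpha_i/\theta_i\le\Phi(E)/(|E|-v_L)$. By the Sherman–Morrison formula, $G_{E\setminus\{i\}}$ is invertible and

$$\Phi(E\setminus\{i\})=\Phi(E)+\frac{\alpha_i}{\theta_i}\le\Phi(E)\,\frac{|E|+1-v_L}{|E|-v_L}.$$

Starting from $L$, remove indices in this way until $|E|=f$. The product telescopes, and

$$\Phi(E)\le v_L\,\frac{|L|+1-v_L}{f+1-v_L}\le\frac{\epsilon(|L|+1)}4\le\frac{\epsilon|L|}2.$$

Let $F=H\cup E$ and $J=\{j\in L\setminus E:y_j^TG_E^{-1}y_j\le\epsilon\}$. Since $\Phi(E)=\sum_{j\in L}y_j^TG_E^{-1}y_j$, Markov's inequality and (5) give $|J|\ge d/4$. Also $\sum_{j\in F}h_j\le v_H+f\le10v/\epsilon+1$. For $j\in J$, define

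$$a_j=e_j-\sum_{i\in F}(y_i^TG_E^{-1}y_j)\,e_i.$$

Then $Ca_j=0$ and $\|a_j\|_2^2=1+y_j^TG_E^{-1}y_j\le1+\epsilon$. These vectors are linearly independent, so $|J|\le d$. □

The next lemma is a form of the classical coordinatewise Bayes argument; compare Ye and Zhang (2010). Let $u_1,\dots,u_N$ be orthonormal, and let $a_1,\dots,a_N$ satisfy $u_i^Ta_j=\mathbf 1\{i=j\}$ and $\|a_j\|_2^2\le2$. Fix $\mu,\ell,A>0$ and $\pi\in(0,1)$. For $x\in\{-1,0,1\}^N$, put $\beta(x)=\beta^*+\mu\sum_jx_ja_j$. Define

$$\rho_0=\mu(\sqrt{2AN\pi}+\sqrt2),\qquad\Theta_0=\{\beta(x):\|x\|_0\le\ell+1,\ \|\beta(x)-\beta^*\|_2\le\rho_0\}.$$

**Lemma 5 (Bayes Bound).** *Suppose that*

$$\mathsf E_1\Big(1+\frac{\pi}{1-\pi}\Lambda\Big)^{-1}\ge\theta,\qquad\Lambda=d\mathsf P_1/d\mathsf P_0,$$

*whenever $\mathsf P_0$ and $\mathsf P_1$ are the laws of the sample at parameters $\beta$ and $\beta\pm\mu a_j$. Then every estimator satisfies*

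$$\max_{\beta\in\Theta_0}\mathsf E_\beta\|\tilde\beta-\beta\|_2^2\ge N\pi\mu^2\theta\,\big(1-A^{-1}-\Pr\{\operatorname{Bin}(N,\pi)>\ell\}\big).$$

*Proof.* Let $x_j=\zeta_j\chi_j$, with independent uniform signs $\zeta_j$ and Bernoulli($\pi$) variables $\chi_j$. Let $\mathcal G_j$ be the event that $\|x_{-j}\|_0\le\ell$ and $\|\sum_{i\ne j}x_ia_i\|_2^2\le2AN\pi$. On this event $\beta(x)\in\Theta_0$, whatever the value of $x_j$. By Markov's inequality, its probability is at least the last factor in the claim.

With $\tilde x_j=u_j^T(\tilde\beta-\beta^*)/\mu$, Bessel's inequality bounds the maximal risk from below by

$$\mu^2\sum_j\mathsf E\,\mathbf 1_{\mathcal G_j}(\tilde x_j-x_j)^2.$$

Condition on $x_{-j}$ and $\zeta_j$. The posterior mean of $\chi_j$ is $q=\pi\Lambda/(\pi\Lambda+1-\pi)$. Its Bayes risk is $\mathsf Eq(1-q)=\pi\mathsf E_1(1-q)\ge\pi\theta$. Summing over $j$ proves the lemma. □

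*Proof of Theorem 3.* In each case below we will have $a_j\in U$ and $\pi\le1/10\le N\pi$. Take

$$A=4,\qquad\ell=4N\pi,\qquad\mu^2=\frac{\phi\log(1/\pi)}{4nM_\psi\kappa_u}.$$

Assumptions 2 and 3 give $\mathsf E_1\log\Lambda\le nM_\psi\kappa_u\mu^2/\phi=\frac14\log(1/\pi)$. Moreover, $\mathsf E_1(\log\Lambda)_-\le\mathsf E_1\Lambda^{-1}/e\le1/e$. Hence

$$\mathsf P_1\Big\{\Lambda>\frac{1-\pi}\pi\Big\}\le\frac{\frac14\log(1/\pi)+1/e}{\log(1/\pi)-\log(10/9)}\le\frac12,$$

and we may take $\theta=1/4$. Since $\Pr\{\operatorname{Bin}(N,\pi)>\ell\}\le1/4$, Lemma 5 gives a risk of at least $N\pi\mu^2/8$. Also $\rho_0^2\le64N\pi\mu^2$.

Projecting an estimator onto the ball of radius $\rho_0$ about $\beta^*$ does not increase its loss on $\Theta_0$. After projection the loss is at most $256N\pi\mu^2$. Therefore

$$\max_{\beta\in\Theta_0}\Pr\nolimits_\beta\{\|\tilde\beta-\beta\|_2^2\ge N\pi\mu^2/16\}\ge2^{-12}.$$

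It remains to choose the $a_j$ so that $\Theta_0\subseteq K$, its elements have free sparsity at most $132\bar k$, and $N\pi\log(1/\pi)$ is within absolute factors of the required rate.

*Case 1: $d\ge132\bar k$.* Since $44(v+1)\le132\bar k$, Lemma 4 applies with $\epsilon=1$. Take its vectors $a_j$, with $u_j=e_j$, $N=|J|$ and $\pi=\bar k/N$. Moving along $\ker C$ preserves $K$. The support of $\beta(x)$ lies in $S\cup F\cup\operatorname{supp}x$, so on $\Theta_0$ the free sparsity is at most

$$\bar k+(10v+1)+(4\bar k+1)\le27\bar k.$$

Finally, $N\pi\log(1/\pi)=\bar k\log(N/\bar k)\asymp R(\bar k)$.

*Case 2: $\bar k\le d<132\bar k$.* Let $a_j=u_j$ form an orthonormal basis of $\ker C$, and take $\pi=1/10$. Every vector has free sparsity at most $d$, and $N=d\asymp R(\bar k)$.

*The rate $m_2$.* The vectors in $\ker C_1$ that are supported in $S$ form a space of dimension at least $s-\operatorname{rank}C_1\ge m_2$. Let $a_j=u_j$ be $m_2$ orthonormal vectors in this space, and take $\pi=1/10$. The support does not grow. For $c_3$ large enough, $\rho_0^2\le c_3m_2/n$, so the slackness hypothesis gives $\Theta_0\subseteq K$ and $a_j\in U$. □

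## E. Proof of Proposition 1

If $\hat\beta_1\le0$, then $\|\hat\Delta\|_2\ge1$ and the claim holds. Otherwise let $\hat\Sigma=X^TX/n$ and $G=-\nabla\mathcal L(\hat\beta)=\xi-\hat\Sigma\hat\Delta$. Optimality in the feasible directions $\pm\beta^*$ gives $G^T\beta^*=\lambda\sqrt s$. Optimality in the directions $\pm e_j$, $j>s$, gives $|G_j|\le\lambda$. Thus $\|G_{S^c}\|_2\le G^T\beta^*$, and so

$$\|\xi_{S^c}\|_2-|\xi^T\beta^*|\le2\|\hat\Sigma\|_{\rm op}\|\hat\Delta\|_2.$$

We can write $\xi=\|\varepsilon\|_2\,g/n$ with $g$ standard normal. With probability tending to one, the left side is at least $\frac12\sqrt{s/n}$. Since $p\le n$, also $\|\hat\Sigma\|_{\rm op}\le5$ with probability tending to one. Neither event involves $\lambda$. □

## F. Proof of Theorem 4

*(a)* Fix $\beta^*\in\Theta$; all estimates are uniform in this choice. Solutions exist because $\|W\cdot\|_1$ is a norm on $\ker C$. The first-order condition for (1) gives

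$$\|X\hat\Delta\|_2^2/n\le\xi^T\hat\Delta+\lambda\sqrt{\bar k}\,\|\hat\Delta\|_2-\lambda\|(W\hat\Delta)_{S^c}\|_1.$$

Write $\xi=\hat\sigma g/\sqrt n$, where $\hat\sigma=\|\varepsilon\|_2/\sqrt n$. Apply Lemma 2 with $\tau^2=2\log(d/\bar k)$, so that $\mathsf EZ^2\le2\bar k$. Since $\tau\to\infty$, with probability tending to one we have $\hat\sigma\le(1+\epsilon/2)\sigma$ and $\hat\sigma Z\le\epsilon\sigma\tau\sqrt{\bar k}/2$. As $P\hat\Delta=\hat\Delta$, it follows that

$$\frac{\|X\hat\Delta\|_2^2}n+\frac{\epsilon r_n}{2\sqrt{\bar k}}\|(W\hat\Delta)_{S^c}\|_1\le(1+3\epsilon/2)\,r_n\|\hat\Delta\|_2.\tag{6}$$

If $\hat\Delta\ne0$, its direction therefore lies in

$$T=\{u\in\ker C:\ \|u\|_2=1,\ \|(Wu)_{S^c}\|_1\le5\sqrt{\bar k}/\epsilon\}.$$

Lemma 2 gives $\omega(T)\le\sqrt{2\bar k}+5\tau\sqrt{\bar k}/\epsilon=o(\sqrt n)$. Gordon's (1988) inequality states that

$$\inf_{u\in T}\|Xu\|_2\ge\sqrt{n-1}-\omega(T)-x$$

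with probability at least $1-e^{-x^2/2}$. Taking $x=n^{1/4}$ gives $\|X\hat\Delta\|_2^2/n\ge(1-o(1))\|\hat\Delta\|_2^2$. Inserting this in (6) proves (a).

*(b)* Choose $\alpha\in(0,1/2)$ with $(1-\alpha)^3>(1-\epsilon)^2$. For large $n$, Lemma 4 applies with $\alpha$ in place of $\epsilon$. Since $C_F$ has rank $m$, there is a solution $\beta^*$ of $C\beta=b$ supported in $F$. Use Lemma 5 with the vectors $a_j$, with $u_j=e_j$ and $N=|J|$, and with

$$\pi=\frac{(1-\alpha)\bar k}N,\quad\ell=(1-\alpha/2)\bar k,\quad A=\frac1\alpha,\quad\mu^2=\frac{2(1-\alpha)\sigma^2\log(1/\pi)}n.$$

On $\Theta_0$ the free sparsity is at most $10v/\alpha+\ell+2$, which is eventually below $\bar k$. Hence $\Theta_0\subseteq\Theta$. By Chebyshev's inequality, $\Pr\{\operatorname{Bin}(N,\pi)>\ell\}\to0$.

Under $\mathsf P_1$ and given $X$, the variable $\log\Lambda$ is $N(V/2,V)$, where

$$V=\mu^2\|Xa_j\|_2^2/\sigma^2\le2(1-\alpha^2)\log(1/\pi)\,\chi_n^2/n.$$

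Since $\pi\to0$, we have $\pi\Lambda\to0$ in probability, uniformly in $j$ and $\beta$. We may therefore take $\theta=1-o(1)$. As $\log(1/\pi)\sim\log(d/\bar k)$, the maximal risk on $\Theta_0$ is at least $\{(1-\alpha)^3-o(1)\}r_n^2$.

After projecting the estimator as in Appendix D, its loss is at most $4\rho_0^2=O(r_n^2/\alpha)$. At some point of $\Theta_0$, the loss must therefore exceed $(1-\epsilon)^2r_n^2$ with probability bounded away from zero. □
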